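\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,xcolor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\opt}{\operatorname{opt}}

\begin{document}

\title{A Quantitative Characterization of Optimal Prefix Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of defects is introduced to measure how badly a prefix code violates
strong monotonicity. It is proven that for any finite or countably infinite
source, the excess length of a $D$-ary prefix code is at least its largest
defect and at most $D-1$ times the sum of its defects, and that both bounds are
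attained. For complete codes on finite alphabets, the unique minimal set of
strong monotonicity inequalities that characterizes optimality is also
determined.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The subject of this paper is how much average length a prefix code wastes,
compared with the best prefix codes for the same source. Congero and
Zeger~\cite{CZ} showed that a binary prefix code for a finite source with
positive probabilities wastes nothing exactly when it is complete and strongly
monotone. We extend their equivalence to a two-sided bound valid for every
prefix code. Below, $R(C)$ is the excess of the average length of $C$ over the
least possible value (computed term by term if the entropy is infinite), and
the defect $\delta_k(C)$ is the worst violation of strong monotonicity across
rows $k$ and $k+1$ of the code tree, with unused Kraft sum taken into account.

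\begin{theorem}
\label{thm:main}
For every $D\ge2$, every finite or countably infinite source, and every $D$-ary
prefix code $C$,
\[
\sup_{k\ge0}\delta_k(C)\ \le\ R(C)\ \le\ (D-1)\sum_{k\ge0}\delta_k(C).
\]
In particular, $C$ is optimal if and only if all of its defects are zero.
\end{theorem}

Our second result says which of the inequalities in the definition of strong
monotonicity are really needed. Here $K_C$ denotes Kraft sum.

\begin{theorem}
\label{thm:minimal}
Let $C$ be a $D$-ary prefix code with Kraft sum $1$. Call a pair $(A,B)$ of
disjoint sets of source symbols \emph{elementary} if $K_C(A)=DK_C(B)$ and at
least one of the two sets is a single symbol.
\begin{enumerate}
\item[(a)] For any finite or countably infinite source, $C$ is optimal if and
only if $P(A)\ge P(B)$ for every elementary pair $(A,B)$.
\item[(b)] If the alphabet is finite, then for each elementary pair $(A,B)$
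there is a source with positive probabilities for which $P(A)\ge P(B)$ is the
only inequality of strong monotonicity that fails.
\end{enumerate}
\end{theorem}

The rest of this section reviews earlier work. Terminology is fixed in
Section~\ref{sec:defs}, and the proofs and examples come after that.

Huffman~\cite{Huffman} gave an algorithm that produces an optimal prefix code
for any finite source. Gallager~\cite{Gallager} identified the codes it can
produce by means of the sibling property: the tree is complete, and its nodes
can be sorted by probability so that siblings are neighbors. Belal and
Elmasry~\cite{BE-verify,BE-construct} separated this into a sorting condition
within each row and an ``exclusion property'' between rows, and studied the
complexity of verifying optimality. An optimal binary code need not be a Huffman
code, but it has the same codeword lengths as one~\cite{Manickam}.

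For countably infinite sources, Linder, Tarokh, and Zeger~\cite{LTZ} proved that
optimal codes exist when the entropy is finite and that they have Kraft sum $1$.
Klimesh and McEliece~\cite{KM} carried the sibling property over to such
sources, using an extended notion of optimality when the entropy is infinite.

The closest result to ours is the theorem of~\cite{CZ} quoted above. Its
condition, strong monotonicity, asks that $P(A)\ge P(B)$ whenever the Kraft sums
of $A$ and $B$ are powers of $1/2$ and that of $A$ is the larger.

All of these characterizations are exact. Once one inequality fails, they do not
say how far the code may be from optimal. This matters, for example, when a code
was designed from rounded or outdated probabilities. The zero-defect case of
Theorem~\ref{thm:main} is close in spirit to the results just listed. To our
knowledge, the upper bound for nonzero defects is new even for finite binary
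codes, as is Theorem~\ref{thm:minimal}.

The upper bound charges only the single worst violation in each row, however
many violations that row contains. This leads to estimates that do not involve
the alphabet size. If a code with Kraft sum $1$ satisfies the inequalities of
strong monotonicity to within a factor $\lambda\ge1$, then its excess length is
at most $\lambda-1$ (Corollary~\ref{cor:lambda}). If the codeword lengths exceed
the ideal lengths $\log_D(1/P(x))$ by at most a constant, and the largest defect
is $\delta$, then the excess length lies between $\delta$ and
$(D-1+o(1))\,\delta\log_D(1/\delta)$ as $\delta\to0$
(Corollary~\ref{cor:delta}). For every $D$, each bound of
Theorem~\ref{thm:main} is attained by codes with arbitrarily many nonzero
defects (Examples~\ref{ex:upper} and~\ref{ex:lower}).

Several ingredients of the proofs are borrowed. The lower bound is a variant of
the exchange argument in~\cite{CZ}, and sorting a tree row by row from the
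bottom is used in~\cite{CZ} and is close to~\cite{BE-construct}. Infinite
sources are reached through finite approximations, as in~\cite{LTZ}. The new
step is Lemma~\ref{lem:merge}, which bounds the cost of merging a whole row out
of Huffman order. The shifting of blocks in its proof resembles the linear
grouping method for bin packing~\cite{FL}.

Figure~\ref{fig:implications} summarizes the situation for codes with Kraft
sum~$1$.

\begin{figure}[ht]
\[
\begin{array}{ccccc}
\fbox{elementary inequalities} & \textcolor{red}{\Longleftrightarrow} &
\fbox{strongly monotone} & \Longleftrightarrow & \fbox{$R(C)=0$}\\[2mm]
 & & \Downarrow & & \Downarrow\\[2mm]
 & & \fbox{$\lambda$-strongly monotone} & \textcolor{red}{\Longrightarrow} &
\fbox{$R(C)\le\lambda-1$}
\end{array}
\]
\caption{Implications for complete codes. Those in red are proven here. The
black equivalence is from~\cite{CZ} for finite binary codes, and is extended
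here to $D$-ary codes and countable sources.}
\label{fig:implications}
\end{figure}

\section{Definitions}
\label{sec:defs}

Fix an integer $D\ge2$. An \textit{alphabet} is a finite or countably infinite
set $S$ with at least two elements, and a \textit{source} is a probability
distribution $P$ on $S$. Zero probabilities are allowed, and a source without
any is \textit{positive}. A \textit{prefix code} $C$ assigns to each $x\in S$ a
word over $\{0,\dots,D-1\}$, of length $l_C(x)$, so that the word of one symbol
is never a prefix of the word of another. We write $a^+=\max(a,0)$ and
\[
S_k=\{x\in S: l_C(x)\ge k\}.
\]

The \textit{Kraft sum} of $U\subseteq S$ and the \textit{slack} of $C$ are
\[
K_C(U)=\sum_{x\in U}D^{-l_C(x)},\qquad \sigma=1-K_C(S).
\]
The code is \textit{complete} if $\sigma=0$. For finite $S$ this means that
every internal node of the code tree has $D$ children. We drop the subscript $C$
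when the code is clear, and we use the next lemma without further comment.

\begin{lemma}[{Kraft inequality~\cite[Theorems 5.2.1 and 5.2.2]{CT}}]
A finite or countable family of positive integers $l(x)$ is the family of
codeword lengths of a $D$-ary prefix code if and only if $\sum_xD^{-l(x)}\le1$.
\end{lemma}

The \textit{average length} of $C$ is $L(C)=\sum_xP(x)l_C(x)$, and its
\textit{excess length} is
\[
R(C)=\sup_{C'}\ \sum_{x\in S}P(x)\bigl(l_C(x)-l_{C'}(x)\bigr),
\]
where $C'$ ranges over the prefix codes for which the negative terms have a
finite sum. If the source has finite entropy, and in particular if $S$ is
finite, then $R(C)=L(C)-\inf_{C'}L(C')$. The code $C$ is \textit{optimal} if
$R(C)=0$.

The case $D=2$, $\lambda=1$ of the following definition comes from~\cite{CZ}.

\begin{definition}
A \textit{test pair} is a pair $(A,B)$ of subsets of $S$ with $K(A)=D^{-i}$ and
$K(B)=D^{-j}$ for some integers $i<j$. For $\lambda\ge1$, a prefix code is
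\textit{$\lambda$-strongly monotone} if $\lambda P(A)\ge P(B)$ for every test
pair. It is \textit{strongly monotone} if this holds with $\lambda=1$.
\end{definition}

For a finite nonempty family $W$ of items with weights $w(z)\ge0$, let
$\opt(W)$ be the minimum of $\sum_zw(z)l(z)$ over nonnegative integers $l(z)$
with $\sum_zD^{-l(z)}\le1$. A family with one item has $\opt(W)=0$. When the
items are subsets of $S$, their weights are their probabilities. We will need
the following standard fact.

\begin{lemma}
\label{lem:congruence}
Let $n\ge1$ nonnegative integer lengths have maximum $h$ and Kraft sum
$\kappa\le1$. Then $D^h(1-\kappa)$ is a nonnegative integer congruent to $1-n$
modulo $D-1$. Consequently:
\begin{enumerate}
\item[(a)] If $\kappa=1$, then $n\equiv1\pmod{D-1}$.
\item[(b)] If $\kappa<1$ and $n\equiv1\pmod{D-1}$, then $h\ge1$ and
$1-\kappa\ge(D-1)D^{-h}$, so a largest length can be decreased by one without
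the Kraft sum exceeding $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $D^h(1-\kappa)$ is $D^h$ minus a sum of $n$ nonnegative powers of
$D$, and each such power is congruent to $1$. Decreasing a length from $h$ to
$h-1$ adds $(D-1)D^{-h}$ to the Kraft sum.
\end{proof}

\section{Characterization of nearly optimal prefix codes}
\label{sec:main}

This section defines the defects and proves Theorem~\ref{thm:main}.

\begin{definition}
For an integer $k\ge0$, a \textit{$k$-exchange} of a prefix code $C$ is a pair
$(A,B)$ of subsets of $S$ such that
\[
K(A)+\frac{D}{D-1}\,\sigma\ \ge\ D^{-k}
\qquad\text{and}\qquad K(B)\le D^{-k-1}.
\]
The $k$th \textit{defect} of $C$ is
$\delta_k(C)=\sup\,(P(B)-P(A))^+$, taken over all $k$-exchanges.
\end{definition}

The conditions say that lengthening the codewords of $A$ by one letter, together
with using up the slack, leaves room to shorten the codewords of $B$ by one
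letter. Note that $\delta_k=0$ if no codeword is longer than $k$.

\begin{example}
In~\cite{CZ} a binary code with four words of length $2$ is considered for the
probabilities $\frac38,\frac38,\frac18,\frac18$, and it is observed not to be
strongly monotone. Its only nonzero defect is
$\delta_1=\frac38-(\frac18+\frac18)=\frac18$. The two bounds of
Theorem~\ref{thm:main} therefore coincide, and give $R(C)=\frac18$.
\end{example}

The first two lemmas relate exchanges to test pairs.

\begin{lemma}
\label{lem:split}
If $U\subseteq S_j$ and $K(U)\ge tD^{-j}$ for an integer $t\ge0$, then some
subset of $U$ has Kraft sum exactly $tD^{-j}$.
\end{lemma}

\begin{proof}
We may assume $K(U)>tD^{-j}$. There are finitely many symbols of each length, so
$U$ can be listed in order of non-decreasing length. Take the longest initial
segment with Kraft sum at most $tD^{-j}$, and let $m\ge j$ be the length of the
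next symbol. The Kraft sum of the segment and $tD^{-j}$ are multiples of
$D^{-m}$ that differ by less than $D^{-m}$. Hence they are equal.
\end{proof}

\begin{lemma}
\label{lem:complete}
Let $C$ be complete and let $(A,B)$ be a $k$-exchange with $B\neq\emptyset$.
Then there is a test pair $(A',B')$ with $A'\subseteq A$, $B'\supseteq B$, and
$K(B')=D^{-k-1}$, such that either $A'$ is one symbol of length at most $k$ or
$K(A')=D^{-k}$. In particular, a complete code is strongly monotone if and only
if all of its defects are zero.
\end{lemma}

\begin{proof}
If $A$ contains a symbol of length at most $k$, let $A'$ consist of that symbol.
Otherwise Lemma~\ref{lem:split} gives $A'\subseteq A$ with $K(A')=D^{-k}$. Next,
$B\subseteq S_{k+1}$, and completeness gives $K(S_{k+1})=ND^{-k-1}$ for a
positive integer $N$. By Lemma~\ref{lem:split}, the set $S_{k+1}-B$ has a subset
with Kraft sum $(N-1)D^{-k-1}$. Let $B'$ be its complement in $S_{k+1}$. The last
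assertion follows, since every test pair with $K(A)=D^{-i}$ is an $i$-exchange.
\end{proof}

The next lemma is the heart of the proof. It bounds the loss caused by merging
many items at once, and the bound does not depend on how many are merged.

\begin{lemma}
\label{lem:merge}
Let $W$ be a finite family of items with nonnegative weights. Let
$V\subseteq W$ be nonempty, with largest weight $b$ and total weight $w(V)$.
List $V$ in order of non-increasing weight and cut the list into consecutive
blocks $G_1,\dots,G_m$ of $D$ items each, except that $G_m$ has $q$ items, where
$1\le q\le D$. Form $W'$ from $W$ by replacing each block by one item having the
block's total weight. Let $a$ be the smallest weight in $W'$, and put
\[
\Delta=\opt(W')+w(V)-\opt(W).
\]
\begin{enumerate}
\item[(a)] Always $\Delta\le(D-1)b$.
\item[(b)] If $q\ge2$ and $|W'|\equiv1\pmod{D-1}$, then
$\Delta\le(D-1)(b-a)^+$.
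\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose lengths $l$ that attain $\opt(W)$. After permuting them, we may
assume that they are non-decreasing along the list $V$. Let $\mu_i$ and $\nu_i$
be the smallest and largest lengths in $G_i$, except that we set $\nu_m=\infty$
and $D^{-\nu_m}=0$ if $q<D$. Thus $\nu_{i-1}\le\mu_i\le\nu_i$. Let $\kappa_i$ be
the Kraft sum of $G_i$. Call $G_i$ \textit{level} if $\mu_i=\nu_i$. A level
block has $\kappa_i=D^{1-\mu_i}$, and so $\mu_i\ge1$.

If all blocks are level, give the item replacing $G_i$ the length $\mu_i-1$ and
keep all other lengths. This preserves the Kraft sum and shows that
$\Delta\le0$.

Otherwise, let $G_g$ be the first block that is not level, let $\mu=\mu_g$, and
let $s$ be the number of items of length $\mu$ in $G_g$. Then $1\le s\le D-1$.
Define nonnegative lengths $l'$ on $W'$ as follows. The item replacing $G_g$ has
length $\mu$, the item replacing $G_i$ has length $\mu_i-1$ for $i\ne g$, and
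the items outside $V$ keep their lengths.

Adding $w(V)$ to the cost of $l'$ gives the cost of assigning length $\mu+1$ to
the items of $G_g$ and length $\mu_i$ to the items of each other block $G_i$.
Compared with $l$, only $s$ items have become longer, each by one. Therefore
\begin{equation}
\sum_{z\in W'}w(z)l'(z)+w(V)\ \le\ \opt(W)+sb.
\label{eq:cost}
\end{equation}

The Kraft sum of $l$ minus the Kraft sum of $l'$ is
\[
\gamma=(\kappa_g-D^{-\mu})-\sum_{i>g}(D^{1-\mu_i}-\kappa_i).
\]
We have $\kappa_g\ge sD^{-\mu}+(D-s)D^{-\nu_g}$, and for $i>g$,
\[
0\le D^{1-\mu_i}-\kappa_i\le(D-1)(D^{-\mu_i}-D^{-\nu_i})
\le(D-1)(D^{-\nu_{i-1}}-D^{-\nu_i}).
\]
The last expression telescopes. Since $\nu_g\ge\mu+1$, we obtain
\begin{align}
\gamma&\ge(s-1)D^{-\mu}+(D-s)D^{-\nu_g}-(D-1)(D^{-\nu_g}-D^{-\nu_m})\notag\\
&=(s-1)(D^{-\mu}-D^{-\nu_g})+(D-1)D^{-\nu_m}\notag\\
&\ge(s-1)(D-1)D^{-\mu-1}+(D-1)D^{-\nu_m}.
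\label{eq:gamma}
\end{align}
In particular $\gamma\ge0$, so $l'$ has Kraft sum at most $1$, and
\eqref{eq:cost} gives $\Delta\le sb\le(D-1)b$.

(b) We first reduce to the case $q=D$. We have $1-|W|\equiv D-q\pmod{D-1}$ and
$0\le D-q\le D-2$. By Lemma~\ref{lem:congruence}, any admissible lengths on $W$
with maximum $h$ leave room for $D-q$ more items of length $h$. So appending
$D-q$ items of weight zero to $V$ changes none of $\opt(W)$, $W'$, $w(V)$, and
$b$.

Now $q=D$ and $|W|\equiv1\pmod{D-1}$. By Lemma~\ref{lem:congruence}(b), the
lengths $l$ in part (a) can be chosen with Kraft sum $1$. If all blocks are
level, we are done. Otherwise $l'$ has slack $\gamma$. Since $\nu_m$ is finite
and $\kappa_g<D^{1-\mu}$, the definition of $\gamma$ and \eqref{eq:gamma} give
\[
(s-1)(D-1)D^{-\mu-1}\ <\ \gamma\ <\ (D-1)D^{-\mu}.
\]
Starting from $l'$, repeatedly decrease a largest length by one.
Lemma~\ref{lem:congruence}(b) permits this while the slack is positive. It also
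shows that the length $h$ being decreased satisfies $(D-1)D^{-h}\le\gamma$, so
that $h\ge\mu+1$. Each step therefore uses at most $(D-1)D^{-\mu-1}$ of the
slack. The slack is still positive after $s-1$ steps, so $s$ steps can be made.
Each one lowers the cost by at least $a$. By \eqref{eq:cost},
$\Delta\le s(b-a)\le(D-1)(b-a)^+$.
\end{proof}

We will apply Lemma~\ref{lem:merge} once for each row of a rearranged code tree.

\begin{definition}
\label{def:rows}
Let $S$ be finite and let $h$ be the largest codeword length of $C$. The
\textit{sorted rows} $V_h,\dots,V_0$ are lists of subsets of $S$, each in order
of non-increasing probability, with ties broken arbitrarily. The members of
$V_h$ are the singletons of length $h$. For $k<h$, cut $V_{k+1}$ into
consecutive blocks of $D$ members, the last block possibly being shorter. The
members of $V_k$ are the unions of these blocks and the singletons of length
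$k$. Let $W_k$ consist of the members of $V_k$ and the singletons of length less
than $k$.
\end{definition}

Thus $V_k$ is a partition of $S_k$ into sets with Kraft sum at most $D^{-k}$,
and $W_k$ is a partition of $S$. Downward induction on $k$ gives
$|V_k|=\lceil D^kK(S_k)\rceil$, which can be written as
\begin{equation}
|V_k|=N_k-\lfloor D^k\sigma\rfloor,
\qquad\text{where } N_k=D^k\bigl(1-K(S-S_k)\bigr).
\label{eq:count}
\end{equation}
Here $N_k$ is an integer, and it is divisible by $D$ when $k\ge1$. Also
$W_0=\{S\}$.

We can now establish the two bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the lower bound. Let $(A,B)$ be a $k$-exchange, and put
$l'=l_C+\mathbf 1_A-\mathbf 1_B$. Checking the four possible cases shows that
\[
D^{\mathbf 1_B-\mathbf 1_A}\le1+(D-1)\mathbf 1_B-\frac{D-1}{D}\mathbf 1_A .
\]
Hence the Kraft sum of $l'$ is at most
\[
1-\sigma+(D-1)K(B)-\frac{D-1}{D}K(A)
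\le1+(D-1)D^{-k-1}-\frac{D-1}{D}D^{-k}=1.
\]
Since $|S|\ge2$, this also forces all the lengths $l'$ to be positive. They are
therefore the lengths of a prefix code, and $R(C)\ge P(B)-P(A)$. As $R(C)\ge0$,
the lower bound follows.

For the upper bound, suppose first that $S$ is finite. For $0\le k<h$, let
\[
\Delta_k=\opt(W_k)+P(S_{k+1})-\opt(W_{k+1}).
\]
We have $\opt(W_0)=0$ and $\sum_{k=0}^{h-1}P(S_{k+1})=L(C)$, and $\opt(W_h)$ is
the least average length of a prefix code for the source. Thus
$R(C)=\sum_{k=0}^{h-1}\Delta_k$, and it suffices to show that
$\Delta_k\le(D-1)\delta_k$.

The number $\Delta_k$ is the quantity $\Delta$ of Lemma~\ref{lem:merge} for
$W=W_{k+1}$, $V=V_{k+1}$, and $W'=W_k$. Let $B$ be a most probable member of
$V_{k+1}$, so that $K(B)\le D^{-k-1}$.

If $\sigma\ge(D-1)D^{-k-1}$, then $(\emptyset,B)$ is a $k$-exchange, and
Lemma~\ref{lem:merge}(a) gives $\Delta_k\le(D-1)P(B)\le(D-1)\delta_k$.

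If $\sigma<(D-1)D^{-k-1}$, then $\lfloor D^{k+1}\sigma\rfloor\le D-2$ and
$\lfloor D^k\sigma\rfloor=0$. By \eqref{eq:count}, the last block of $V_{k+1}$
has at least two members, and $|V_k|=N_k$. Assign length $k$ to the members of
$V_k$, and assign to the other members of $W_k$ their codeword lengths. These
assigned lengths have Kraft sum $1$, so $|W_k|\equiv1\pmod{D-1}$ by
Lemma~\ref{lem:congruence}(a). Let $A$ be a least probable member of $W_k$. A
member with assigned length $j$ has Kraft sum at most $D^{-j}$, and the length
assigned to $A$ is at most $k$. Hence $K(S-A)\le1-D^{-k}$, that is,
$K(A)+\sigma\ge D^{-k}$. So $(A,B)$ is a $k$-exchange, and
Lemma~\ref{lem:merge}(b) gives
\[
\Delta_k\le(D-1)(P(B)-P(A))^+\le(D-1)\delta_k .
\]
This proves the finite case.

Now let $S$ be infinite, and let $C'$ be any code allowed in the definition of
$R(C)$. Given $\epsilon>0$, choose a symbol $x_0$ with $P(x_0)<\epsilon$, and put
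$l''=l_{C'}+\mathbf 1_{\{x_0\}}$. The Kraft sum $\kappa$ of $l''$ is less than
$1$. Take $m$ so large that $S_m\ne S$ and $\kappa+K(S_m)+D^{-m}\le1$.

Repeated use of Lemma~\ref{lem:split} partitions $S_m$ into
$\lceil D^mK(S_m)\rceil$ classes, each with Kraft sum at most $D^{-m}$. Let
$\hat S$ be the finite alphabet consisting of these classes and the singletons
of length less than $m$, with the probabilities induced by $P$. Give each class
length $m$, and let the singletons keep their lengths. As in \eqref{eq:count},
these lengths have slack $\hat\sigma=D^{-m}\lfloor D^m\sigma\rfloor$, and
$0\le\hat\sigma\le\sigma$. They define a prefix code $\hat C$ on $\hat S$.

If $\hat A,\hat B\subseteq\hat S$ have unions $A,B\subseteq S$, then
$K_C(B)\le K_{\hat C}(\hat B)$ and
\[
K_C(A)+\sigma=1-K_C(S-A)\ge1-K_{\hat C}(\hat S-\hat A)
=K_{\hat C}(\hat A)+\hat\sigma .
\]
Since $\sigma\ge\hat\sigma$, every $k$-exchange of $\hat C$ yields a
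$k$-exchange of $C$ with the same probabilities. Therefore
$\delta_k(\hat C)\le\delta_k(C)$.

By the choice of $m$, there is another prefix code on $\hat S$ that has the
lengths $l''$ on the singletons of length less than $m$ and length $m$ on the
classes. Comparing it with $\hat C$ and using the finite case gives
\[
\sum_{x\notin S_m}P(x)\bigl(l_C(x)-l_{C'}(x)\bigr)-\epsilon
\ \le\ R(\hat C)\ \le\ (D-1)\sum_{k\ge0}\delta_k(C).
\]
Let $m\to\infty$, then let $\epsilon\to0$, and take the supremum over $C'$.
\end{proof}

\section{Consequences and tightness of the bounds}
\label{sec:consequences}

The first corollary contains the theorem of~\cite{CZ}, because its congruence
always holds when $D=2$.

\begin{corollary}
\label{cor:exact}
Suppose the source is positive, and either $S$ is infinite or
$|S|\equiv1\pmod{D-1}$. Then the optimal $D$-ary prefix codes are exactly the
complete, strongly monotone ones.
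\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:complete}, we only need to show
that a code with $\sigma>0$ has a nonzero defect. Some symbol $x$ satisfies
$\sigma\ge(D-1)D^{-l(x)}$. This is clear if $S$ is infinite, and follows from
Lemma~\ref{lem:congruence}(b) otherwise. Then $(\emptyset,\{x\})$ is an
$(l(x)-1)$-exchange, and $P(x)>0$.
\end{proof}

\begin{corollary}
\label{cor:lambda}
If a $D$-ary prefix code $C$ is complete and $\lambda$-strongly monotone, then
$R(C)\le\lambda-1$.
\end{corollary}

\begin{proof}
A $0$-exchange of a complete code has $A=S$, so $\delta_0=0$. It is thus enough
to show that $(D-1)\sum_{k=1}^m\delta_k\le\lambda-1$ whenever some codeword $u$
is longer than $m$.

For $1\le k\le m$, consider the $D-1$ words of length $k$ that first differ from
$u$ in position $k$. Add to these $(D-1)m$ words the prefix of $u$ of length $m$.
The resulting words have Kraft sum $1$, and each codeword begins with exactly
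one of them. This partitions $S$. The part belonging to a word of length $k$ has
Kraft sum at most $D^{-k}$, and completeness forces equality for every part.
Let $A_k$ be a least probable one of the $D-1$ parts that first differ from $u$
in position $k$. Then $(D-1)\sum_{k=1}^mP(A_k)\le1$.

Let $(A,B)$ be a $k$-exchange with $B\ne\emptyset$, and take $A'$ and $B'$ from
Lemma~\ref{lem:complete}. Both $(A',B')$ and $(A_k,B')$ are test pairs, so
$P(B)\le\lambda P(A)$ and $P(B)\le\lambda P(A_k)$. Hence
\[
P(B)-P(A)\le(1-1/\lambda)P(B)\le(\lambda-1)P(A_k).
\]
So $\delta_k\le(\lambda-1)P(A_k)$, and we sum over $k$.
\end{proof}

\begin{corollary}
\label{cor:delta}
Let $C$ be a $D$-ary prefix code with $P(x)\le D^{c-l_C(x)}$ for all $x$, and
suppose $\delta=\sup_k\delta_k(C)>0$. Then
\[
\delta\ \le\ R(C)\ \le\ (D-1)\,\delta\,\bigl(\log_D(1/\delta)+c+2\bigr).
\]
\end{corollary}

\begin{proof}
Summing the hypothesis over $x$ shows that $c\ge0$, and summing it over the set
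$B$ of a $k$-exchange shows that $\delta_k\le D^{c-k-1}$. With
$m=\lceil c+\log_D(1/\delta)\rceil\ge0$, we get
\[
\sum_{k\ge0}\delta_k\le m\delta+\sum_{k\ge m}D^{c-k-1}
=m\delta+\frac{D^{c-m}}{D-1}\le(m+1)\delta .
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

Although a defect is a supremum over pairs of subsets, the defects of a complete
code on $n$ symbols can be read off its sorted rows. By the next lemma, they can
all be found with $O(n\log n)$ additions, subtractions, and comparisons.

\begin{lemma}
\label{lem:rows}
Let $S$ be finite and let $C$ be complete.
\begin{enumerate}
\item[(a)] Among the sets $Z\subseteq S_k$ with $K(Z)=tD^{-k}$, where $t$ is an
integer, $P(Z)$ is maximized by the union of the first $t$ members of $V_k$ and
minimized by the union of the last $t$. If no sorted row has two members of
equal probability, then the maximizer and minimizer are unique.
\item[(b)] For $0\le k<h$,
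$\displaystyle\delta_k=\Bigl(\max_{B\in V_{k+1}}P(B)-\min_{A\in W_k}P(A)\Bigr)^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:count}, every block has $D$ members, so each member of $V_k$ has
Kraft sum $D^{-k}$. We prove (a) by downward induction, the case $k=h$ being
clear. Suppose $Z$ contains $t_0$ symbols of length $k$. The rest of $Z$ lies in
$S_{k+1}$ and has Kraft sum $D(t-t_0)D^{-k-1}$. By induction, its probability is
at most that of the first $t-t_0$ blocks of $V_{k+1}$ together. So $P(Z)$ is at
most the total probability of $t$ distinct members of $V_k$, and hence at most
that of the first $t$. When there are no ties, equality in the first step forces
$Z$ to be a union of members of $V_k$, and equality in the second forces them to
be the first $t$. The minimum is handled in the same way.

For (b), any $A\in W_k$ and $B\in V_{k+1}$ form a $k$-exchange. By
Lemma~\ref{lem:complete} and part (a), no $k$-exchange has a larger violation
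than the best of these.
\end{proof}

The remaining examples show that the bounds are tight. In the first two we use
unnormalized weights with total $T$.

\begin{example}[the upper bound is attained]
\label{ex:upper}
Let $h\ge3$ and $t_1=0$, and let $t_2,\dots,t_{h-1}$ be any nonnegative numbers
with sum at most $D^{-h-1}$. For each $2\le k\le h$, take $D-1$ \textit{heavy}
symbols of weight $D^{-k}+t_{k-1}$ and $D-1$ \textit{light} symbols of weight
$D^{-k-1}$, all of length $k$. Add two more symbols of length $h$ and weight
$D^{-h-1}$, and $D-2$ symbols of length $1$ and weight $1/D$. These lengths
define a complete code $C$. Put
\[
I_k=D^{-k}-(D-1)\bigl(D^{-h-1}-t_k-\dots-t_{h-1}\bigr),
\qquad\text{so that}\quad D^{-k-1}\le I_k\le D^{-k}.
\]
By downward induction, for $2\le k\le h$ the row $V_k$ consists of the heavy
symbols, a member of weight $I_k$, a member of weight $D^{-k-1}$, and the light
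symbols, in this order. The row $V_1$ has weights $I_1$, $D^{-2}$, and $D-2$
copies of $1/D$, so $\frac12\le T\le1$. Lemma~\ref{lem:rows}(b) gives
$\delta_k=t_k/T$ for $1\le k<h$, and the other defects are zero.

For each $2\le k<h$, swap the codewords of the light symbols of length $k$ with
those of the heavy symbols of length $k+1$. This lowers the average length by
$(D-1)\sum_kt_k/T$. Hence
\[
R(C)=(D-1)\sum_k\delta_k(C).
\]
The defects $\delta_2,\dots,\delta_{h-1}$ can be in any prescribed proportions,
so none of their coefficients in Theorem~\ref{thm:main} can be lowered.

This source also satisfies $P(x)\le4D^{-l(x)}\le D^{2-l(x)}$. If
$t_2=\dots=t_{h-1}=D^{-h-1}/(h-2)$, then $R(C)=(D-1)(h-2)\delta$ and
$\log_D(1/\delta)\sim h$ as $h\to\infty$. So the leading term of the upper bound
in Corollary~\ref{cor:delta} is best possible for $c\ge2$.
\end{example}

\begin{example}[the lower bound is attained]
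\label{ex:lower}
Let $h\ge2$ and let $C$ use all $D^h$ words of length $h$. Give one symbol weight
$D+1$, give $D^{h-2}-1$ symbols weight $D$, and give weight $1$ to the rest, of
which there are at least $D^{h-1}$. For $1\le k<h$, the lightest $D^{h-k}$
symbols have total weight $D^{h-k}$, and the heaviest $D^{h-k-1}$ have total
weight $D^{h-k}+1$. So $\delta_1=\dots=\delta_{h-1}=1/T$.

Let $f(d)=\frac{D}{D-1}(D^d-1)$, so that $f(0)=0$ and $f(d+1)-f(d)=D^{d+1}$. For
every integer $d$, it follows that $wd\le f(d)$ for $w\in\{1,D\}$, and that
$(D+1)d\le f(d)+1$. If a prefix code has lengths $h-d(x)$, then the Kraft
inequality says $\sum_xf(d(x))\le0$. Its average length is therefore at least
$L(C)-1/T$. Hence $R(C)=1/T=\sup_k\delta_k(C)$.
\end{example}

\begin{example}[the coefficient in Corollary~\ref{cor:lambda}]
Let $D=2$ and $\frac23\le r<1$. On $S=\{1,2,\dots\}$, let $P(n)=(1-r)r^{n-1}$ and
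$l_C(n)=n$. For $i\ge1$, the only sets with Kraft sum $2^{-i}$ are $\{i\}$ and
$\{n:n>i\}$, and their probabilities are $(1-r)r^{i-1}\le r^i$. So $C$ is
complete and $\lambda$-strongly monotone with $\lambda=r^2/(1-r)$. Its average
length is $1/(1-r)$. The entropy is at most $\log_2(e/(1-r))$, and a Shannon code
comes within one bit of the entropy. Thus $R(C)/(\lambda-1)\to1$ as $r\to1$. For
binary codes, then, $\lambda-1$ cannot be replaced by $\alpha(\lambda-1)$ with a
constant $\alpha<1$.
\end{example}

\section{A minimal characterization of optimal prefix codes}
\label{sec:minimal}

Every elementary pair is a test pair. Theorem~\ref{thm:minimal} therefore has
the following meaning for a complete code on a finite alphabet: a family of test
pairs decides optimality for all positive sources if and only if it includes
every elementary pair.

\begin{proof}[Proof of Theorem~\ref{thm:minimal}]
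(a) An optimal complete code is strongly monotone by Theorem~\ref{thm:main} and
Lemma~\ref{lem:complete}, so it satisfies the elementary inequalities.
Conversely, assume these inequalities. We claim that $P(A)\ge P(B)$ whenever
$K(A)=D^{-k}$ and $K(B)=D^{-k-1}$.

If one of the two sets is a singleton, then either the pair is elementary or
$B\subseteq A$, and the claim holds. If neither is a singleton, then
$A\subseteq S_{k+1}$ and $B\subseteq S_{k+2}$. By Lemma~\ref{lem:split}, each set
splits into $D$ parts of equal Kraft sum. Match the parts of $A$ with those of
$B$, and split again each matched pair in which neither set is a singleton.
After $t$ rounds, every matched pair either satisfies the claim or has its part
of $B$ inside $S_{k+1+t}$. Hence $P(B)-P(A)\le P(S_{k+1+t})$, which tends to zero
as $t\to\infty$. This proves the claim.

Now let $(A,B)$ be any test pair, with $K(A)=D^{-i}$. Lemma~\ref{lem:complete}
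gives $B'\supseteq B$ with $K(B')=D^{-i-1}$, so $P(A)\ge P(B')\ge P(B)$. Thus $C$
is strongly monotone, and it is optimal by Lemma~\ref{lem:complete} and
Theorem~\ref{thm:main}.

(b) Let $(A,B)$ be elementary with $K(A)=D^{-k}$, and let $h$ be the largest
codeword length. We first arrange the rows so that $A$ and $B$ are neighbors,
and then choose weights that make these rows sorted.

Build lists $U_h,\dots,U_0$ as in Definition~\ref{def:rows}, but order each list
by a different rule. Members contained in $B$ come first, members contained in
$A$ come last, and the unions of blocks stay in the order of their blocks. Each
member of $U_j$ has Kraft sum $D^{-j}$. We check by downward induction that the
rule can be followed, that $B\cap S_j$ is the union of an initial segment of
$U_j$ for $j>k$, and that $A\cap S_j$ is the union of a final segment for
$j\ge k$. This is clear for $j=h$. For $k<j<h$, the Kraft sum of $B\cap S_{j+1}$
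is a multiple of $D^{-j}$, so its segment of $U_{j+1}$ consists of whole blocks.
The same is true of $A\cap S_{j+1}$ for $k\le j<h$. No member of $U_j$ is
contained in $B$ when $j\le k$, or in $A$ when $j<k$. This completes the
induction. In particular, $A$ is the last member of $U_k$, and $B$ is the first
member of $U_{k+1}$.

Concatenate $U_0,\dots,U_h$ into one list $Z_0,\dots,Z_N$. Each member that is
not a singleton precedes its block, and these members occur in the same order as
their blocks. We will give the symbols positive weights so that
\begin{equation}
w(Z_0)>w(Z_1)>\dots>w(Z_N),\quad\text{except that } w(A)=w(B).
\label{eq:strict}
\end{equation}

Work backward from $w(Z_N)=1$. Suppose that $Z_t,\dots,Z_N$ have weights obeying
\eqref{eq:strict}. Say that a member before $Z_t$ is \textit{waiting} if it is
the union of a block lying within $Z_t,\dots,Z_N$, so that its weight is already
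determined. Of two waiting members the earlier is strictly heavier, since its
block is earlier, $D\ge2$, and \eqref{eq:strict} has only one tie. We maintain
the invariant that every waiting member is heavier than $Z_t$, except that
$w(A)=w(B)$ if $Z_t=B$ and $A$ is waiting.

If $Z_{t-1}$ is not a singleton, it is the lightest waiting member, and no choice
is needed. If it is a singleton, give it a weight larger than $w(Z_t)$ and
smaller than the weight of every waiting member, with two exceptions.
\begin{itemize}
\item If $Z_{t-1}=A$, give it the weight $w(B)$.
\item If $Z_{t-1}=B$ and $A$ is not a singleton, give it the weight $w(A)$. This
weight is already determined, because the block of $A$ lies in $U_{k+1}$ and does
not include $B$. Moreover $A$ is the lightest waiting member, because it
immediately precedes $B$.
\end{itemize}
A member that starts waiting at this step properly contains $Z_{t-1}$, and so is
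heavier than it. The invariant is thus preserved. Since $A$ or $B$ is a
singleton, one of the two exceptions occurs, and \eqref{eq:strict} holds at the
end.

Normalize the weights to obtain a positive source. Its sorted rows are
$U_0,\dots,U_h$, and there are no ties within a row. Let $(A',B')$ be a test pair
with Kraft sums $D^{-i}>D^{-j}$. By Lemma~\ref{lem:rows}(a), $P(A')$ is at least
the probability of the last member of $U_i$, and $P(B')$ is at most that of the
first member of $U_j$, with equality only for those members. By
\eqref{eq:strict}, $P(A')>P(B')$ unless $(A',B')=(A,B)$, in which case the
probabilities are equal.

Finally, slightly increase the weight of one symbol of $B$ and normalize again.
There are finitely many test pairs, so all the strict inequalities survive. Since
$A$ and $B$ are disjoint, we now have $P(A)<P(B)$.
\end{proof}

\end{document}
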